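# Approximability of Robust Minimal Actuator Selection Without the Full Spark Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose the fewest columns of a given input matrix so that a linear system stays controllable after any $f$ actuator faults. Ballotta and Joseph reduced this problem to set multicover on the $p$ distinct eigenvalues, which gives approximation ratio $\ln p+1$. Their theorem assumes bounded geometric multiplicities and a full spark condition. We remove both assumptions. For every fixed $f\ge1$ and $\varepsilon>0$, a randomized algorithm with expected polynomial running time achieves expected ratio $(f+\varepsilon)\ln p+O(1)$ on all feasible systems, whatever their dimension, multiplicities, and number of actuators. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the leading constant $f$ is optimal for $f=1$ and for every $f\ge3$. For $f=2$ we only place it between $1$ and $2$. If the multiplicities are bounded, we obtain expected ratio $(1+o(1))\ln p$ for any number of faults, again without the full spark condition.

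## I. Introduction

A plant that must stay controllable after actuator faults needs redundant actuators, and each of them has a price. The smallest sufficient set is hard to compute, so a designer needs to know how close an efficient algorithm can come to it. For state matrices with simple eigenvalues, the theory of set covering answers this question. We address it for arbitrary spectra, including the repeated eigenvalues that arise from symmetry or from identical subsystems.

*Related work:* Olshevsky [2] proved that minimal controllability is hard to approximate within a logarithmic factor. Pequito *et al.* [3] related its robust version to set multicover for simple state matrices. Zhang *et al.* [4] study the complexity of verifying robustness, and Wang and Dong [5] give algorithms for robust structural controllability with dedicated inputs.

The closest work is that of Ballotta and Joseph [1], who allow a prescribed input matrix and repeated eigenvalues. They assume that the geometric multiplicities are bounded and that the actuators affecting each eigenspace form a full spark frame. They then show that both nominal and robust selection are set multicover problems on the $p$ distinct eigenvalues [1, Thms. 2 and 6]. Greedy selection therefore has ratio $H(p)\le\ln p+1$, where $H$ denotes the harmonic numbers.

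A second body of work concerns matroids. With one eigenvalue, robust selection is the fault-tolerant basis problem, for which exact parameterized algorithms are given in [6], [7]. Adjiashvili *et al.* [8] approximate it within a factor logarithmic in the rank and in the number of fault scenarios. Nguyen and Thai [9] give bicriteria algorithms for several submodular constraints under deletions.

For general systems with $m$ actuators, Wolsey's theorem on submodular cover [10] can be applied to the sum of the ranks over all eigenvalues and fault sets. This gives ratio $H(p)$ for $f=0$ and $\ln p+f\ln(m+1)+1$ for fixed $f\ge1$. The latter bound grows with the number of actuators even if the spectrum is fixed.

*Contribution:* We determine what becomes of the guarantee in [1] when its assumptions are dropped.

1. If the multiplicities are bounded, the full spark assumption can be removed at the cost of a lower-order term, for any number of faults (Theorem 2).
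2. For fixed $f\ge1$, both assumptions can be removed. The expected ratio is then $(f+\varepsilon)\ln p+O(1)$, independently of all other system parameters (Theorem 3).
3. For fixed $f\ge3$, ratio $(f-\varepsilon)\ln p+O(1)$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for diagonal state matrices (Theorem 4).

Theorems 3 and 4 are the main results. To our knowledge, no ratio logarithmic in $p$ alone was known for general systems with faults, and the best lower bound was the $(1-\varepsilon)\ln p$ inherited from set cover.

*Paper organization:* Section II states the problem and its covering form. Section III presents the algorithms, Section IV the lower bound, and Section V the remaining questions. The longer proofs are in the appendices.

## II. Robust Minimal Actuator Selection

Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ define a linear time-invariant system, in discrete or continuous time. For $S\subseteq[m]$, let $B_S$ consist of the columns indexed by $S$. A selection $S$ is *robust* if $(A,B_{S\setminus F})$ is controllable whenever $|F|\le f$. We consider the problem

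$$
\mathrm{OPT}=\min\{|S|:\ S\subseteq[m]\text{ is robust}\}. \tag{1}
$$

The nominal problem is the case $f=0$. An instance is *feasible* if $[m]$ is robust.

Call the distinct eigenvalues $\lambda_1,\dots,\lambda_p$ of $A$ its *modes*. Let $g_i$ be the geometric multiplicity of $\lambda_i$, and let $G(A)=\max_i g_i$. Let $\bar B_i\in\mathbb C^{g_i\times m}$ be the product of a row basis of the left eigenspace of $\lambda_i$ with $B$. We write $r_i(S)$ for the rank of the columns of $\bar B_i$ indexed by $S$, and set

$$
\operatorname{cl}_i(S)=\{j\in[m]:r_i(S\cup\{j\})=r_i(S)\}.
$$

A set $S$ *spans* mode $i$ if $r_i(S)=g_i$. By the Popov–Belevitch–Hautus test, $(A,B_S)$ is controllable exactly when $S$ spans every mode. The same test gives

$$
S\text{ is robust}\iff vB_S\text{ has at least }f+1\text{ nonzero entries for every left eigenvector }v. \tag{2}
$$

Our algorithms access the system only through the ranks $r_i$, which we assume can be evaluated exactly in polynomial time. For rational $A$ and $B$, this is done by factoring the characteristic polynomial and computing in $\mathbb Q(\lambda_i)$.

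**Definition 1** (Cut). A *cut* of mode $i$ is a set $C=[m]\setminus\operatorname{cl}_i(Y)$ with $r_i(Y)=g_i-1$. It is *deficient* for $S$ if $|C\cap S|\le f$.

Cuts are the cocircuits of matroid theory, where the following fact is standard; see [7, Prop. 1].

**Proposition 1.** *Let $(A,B)$ be controllable. A selection $S$ is robust if and only if $|C\cap S|\ge f+1$ for every cut $C$ of every mode. Hence (1) is a set multicover problem on at most $\sum_i\binom m{g_i-1}$ elements.*

*Proof.* A set fails to span mode $i$ exactly when it lies in the closure of a set of rank $g_i-1$, that is, when it misses a cut. Some $S\setminus F$ with $|F|\le f$ misses $C$ exactly when $|C\cap S|\le f$. Each cut is determined by $g_i-1$ independent columns. ∎

The full spark assumption of [1] says that any $g_i$ nonzero columns of $\bar B_i$ are independent. If $T_i$ indexes the nonzero columns, the cut constraints of mode $i$ then merge into the single constraint $|S\cap T_i|\ge g_i+f$.

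In general they do not merge. Take $A=I_2$, $B=[I_2\ I_2]$, and $f=1$. The four actuators form a robust selection, although no three of them form a full spark frame. This example also shows that the robust integer program of [1, Thm. 4], which requires such a frame, can exclude feasible selections. We therefore work with cuts.

## III. Algorithms for Actuator Selection

An algorithm has *expected ratio* $\rho$ if, on every feasible instance, it always returns a robust selection and the expected size of that selection is at most $\rho\,\mathrm{OPT}$. We write $y(X)=\sum_{j\in X}y_j$ and call this the *mass* of $X$.

Both algorithms use a rounding step of the kind familiar from covering programs [11]. Given $y\in[0,1]^m$ and $t\ge1$, set

$$
D=\{j:y_j\ge1/t\},\qquad V=\{j:0<y_j<1/t\}.
$$

A *sample of rate* $\tau$ contains each $j\in V$ independently with probability $1-e^{-\tau y_j}$. To *round $y$ at rate $t$* is to return $S=D\cup R$, where $R$ is a sample of rate $t$. Then $\mathbb E|S|\le t\,y([m])$.

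*Bounded multiplicities:* Here the multicover problem of Proposition 1 has polynomial size. Greedy selection on it has a guarantee that depends on $m$. Rounding its linear relaxation avoids that dependence.

**Theorem 2.** *Fix $G$, and consider systems with $G(A)\le G$, where $f\ge0$ is part of the input. Problem (1) has an algorithm with expected polynomial running time and expected ratio*

$$
\ln p+O\big(G\ln(1+G+\ln p)\big),
$$

*where the implied constant is absolute.*

*Proof.* See Appendix II. ∎

*Arbitrary multiplicities:* If both $f$ and $G(A)$ are unrestricted, even deciding feasibility is coNP-hard. Indeed, for $A=0$ and $f=m-n$ it amounts to testing whether $B$ has full spark [12]. We therefore fix $f$ and use the relaxation

$$
\begin{aligned}
\min_{y\in[0,1]^m}\quad&y([m])\\
\text{s.t.}\quad&y\big([m]\setminus(Y\cup F)\big)\ge g_i-r_i(Y)\qquad\forall i\in[p],\ Y\subseteq[m],\ |F|\le f.
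\end{aligned} \tag{3}
$$

The indicator vector of a robust selection $S$ is feasible, because $S\setminus F$ spans every mode. For fixed $i$ and $F$, finding a violated constraint means minimizing the submodular function $Y\mapsto r_i(Y)-y(Y\setminus F)$. Thus (3) is solvable in polynomial time [13].

> **Algorithm 1: Rounding and repair**
>
> **Input:** a feasible instance and $\varepsilon>0$. If $p$ is below a constant $p_0(f,\varepsilon)$, use $p_0$ in place of $p$ in the rates.
>
> 1. Solve (3) and round the solution at rate $t=(f+\varepsilon)\ln p$, obtaining $S$.
> 2. For each mode $i$, add at most $g_i-r_i(S)$ actuators so that the mode is spanned. Call the result $S_0$.
> 3. For $d=1,\dots,f$, list the cuts $C$ with $|C\cap S_{d-1}|=d$. Run the following rounds $\ell=1,2,\dots$ until each listed cut contains a new actuator, and call the result $S_d$.
>    - Find $\xi\ge0$, supported outside $S_{d-1}$, that minimizes $\xi([m])$ subject to $\xi(C)\ge1$ for every listed cut with no new actuator yet.
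>    - Add each $j$ independently with probability $1-e^{-t_\ell\xi_j}$, where $t_\ell=4f(\ell+3\ln p)$.
> 4. Return $S_f$.

**Theorem 3.** *Fix $f\ge1$ and $\varepsilon>0$. Algorithm 1 has expected polynomial running time and expected ratio*

$$
(f+\varepsilon)\ln p+c,
$$

*where $c$ depends only on $f$ and $\varepsilon$. No condition on $(A,B)$ other than feasibility is required.*

*Proof.* See Appendix III. ∎

The rate $t$ does not grow with the multiplicities, so Step 1 can leave many deficient cuts. The proof shows that they all meet a common set of small mass substantially, which makes them cheap to repair.

The argument needs a spanning set that is fixed before most of the sample is drawn. Buying such a set greedily would add $\ln p$ to the ratio. We instead construct one that is used only in the analysis, and this is what gives the constant $f$.

## IV. Hardness of Actuator Selection

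For every fixed $f$, expected ratio $(1-\varepsilon)\ln p+O(1)$ in expected polynomial time would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. This is the known connection with set cover [1]–[3]. Take $A=\operatorname{diag}(1,\dots,p)$, and let $B$ be the incidence matrix of a set system with $f$ all-ones columns appended. Every robust selection contains a set cover, and adding the $f$ extra columns to a set cover gives a robust selection. Covers of bounded size can be found by enumeration, so the additive $f$ is negligible and [14, Cor. 1.5] applies.

Hence the leading term of Theorem 2 is optimal, as is that of Theorem 3 for $f=1$. From three faults on, the problem is strictly harder than set cover.

**Theorem 4.** *Fix $f\ge3$, $\varepsilon>0$, and $c\ge0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm for (1) with expected polynomial running time has expected ratio $(f-\varepsilon)\ln p+c$. This holds even if $A$ is diagonal and $A$ and $B$ have integer entries.*

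*Proof.* See Appendix IV. ∎

The reduction builds an eigenspace that becomes robust once any one of $f$ covering tasks is completed. A correct solution always completes one of them. Hashing spreads the effort of an incorrect solution evenly over all $f$ tasks, so it must spend about $f$ times as much as in set cover.

The theorem also limits any extension of the multicover equivalence of [1].

**Corollary 5.** *Fix $f\ge3$ and $\varepsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time procedure rewrites every feasible instance of (1) as a set multicover instance with the same feasible selections and at most $p^{f-\varepsilon}$ elements.*

*Proof.* Greedy selection [10] on the new instance would have ratio at most $(f-\varepsilon)\ln p+1$. ∎

Table I collects the bounds.

**Table I.** Approximation ratios. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

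| Systems | Faults | Upper bound | Lower bound |
|---|---|---|---|
| Bounded $G(A)$, full spark | any | $H(p)$ [1] | $(1-\varepsilon)\ln p$ |
| Bounded $G(A)$ | any | $(1+o(1))\ln p$ (Thm. 2) | $(1-\varepsilon)\ln p$ |
| All | $f=0$ | $H(p)$ [10] | $(1-\varepsilon)\ln p$ |
| All | $f=1$ | $(1+\varepsilon)\ln p+O(1)$ (Thm. 3) | $(1-\varepsilon)\ln p$ |
| All | $f=2$ | $(2+\varepsilon)\ln p+O(1)$ (Thm. 3) | $(1-\varepsilon)\ln p$ |
| All | fixed $f\ge3$ | $(f+\varepsilon)\ln p+O(1)$ (Thm. 3) | $(f-\varepsilon)\ln p$ (Thm. 4) |

## V. Conclusion

With bounded multiplicities, robust actuator selection can be approximated as well as set cover, to leading order, without the full spark assumption. With arbitrary multiplicities and a fixed number $f\ge3$ of faults, the best ratio of a randomized polynomial-time algorithm is $f\ln p$ to leading order, provided that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We have not determined the constant for $f=2$. Other open questions are whether the algorithm and the reduction can be made deterministic, and what the best ratio is when actuators have different costs.

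## Appendix I. Two Probabilistic Lemmas

**Lemma 6.** *Let $R$ contain each element $j$ of a finite ordered set independently with probability $1-e^{-w_j}$, where $w_j\ge0$ is the weight of $j$. Scan the elements in order. Declare each one a trial or not by a rule that depends only on which earlier elements lie in $R$. A trial succeeds if it lies in $R$ and fails otherwise. For $z\in(0,1)$, the probability that at most $h$ trials succeed and the failed trials have total weight at least $w$ is at most $z^{-h}e^{-(1-z)w}$.*

*Proof.* Form a product with a factor $z$ for each success and a factor $e^{(1-z)w_j}$ for each failure $j$. Given the past, the factor of trial $j$ has mean $z(1-e^{-w_j})+e^{-zw_j}$. This is at most $1$ by convexity of the exponential. So the product has mean at most $1$, and Markov's inequality gives the claim. ∎

**Lemma 7.** *Let $\varphi,K,c\ge1$ and $\zeta\in(0,1]$. Let $\kappa$ and $W$ be nonnegative integer random variables such that $\mathbb E(1+\zeta)^W\le e^{K\zeta}$ and*

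$$
\Pr(\kappa=k)\le c\,(\zeta^\varphi/e)^k\ \mathbb E\sum_{0\le l\le\varphi k}\binom Wl\qquad\forall k\ge1.
$$

*Then $\mathbb E\kappa\le8cK\zeta$.*

*Proof.* The sum is at most $1+\zeta^{-\varphi k}((1+\zeta)^W-1)$. Since $\zeta^{-\varphi k}(e^{K\zeta}-1)\ge1$, its mean is at most $2\zeta^{-\varphi k}(e^{K\zeta}-1)$. Summing a geometric series gives

$$
\Pr(\kappa\ge k)\le4c\,(e^{K\zeta}-1)\,e^{-k}.
$$

If $K\zeta\le1$, then $e^{K\zeta}-1\le(e-1)K\zeta$, so $\mathbb E\kappa\le4cK\zeta$. Otherwise, the terms with $k\le K\zeta$ contribute at most $K\zeta$ to $\sum_{k\ge1}\Pr(\kappa\ge k)$, and the others contribute at most $7c$. ∎

## Appendix II. Proof of Theorem 2

Minimize $y([m])$ over $y\in[0,1]^m$ subject to $y(C)\ge f+1$ for all cuts. By Proposition 1, this program has polynomial size and value at most $\mathrm{OPT}$. Round its solution at a rate $t\ge6$. We bound the failure probability by a counting argument in the spirit of sampling and discarding [15].

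Suppose that a cut $C$ of mode $i$ is deficient for $S=D\cup R$, and let $k=|C\cap R|$. Then $|C\cap D|\le f-k$, so

$$
y(C\setminus S)\ge k+1-k/t.
$$

Scan $V$, starting from $Q=\emptyset$. Declare $j$ a trial if $j\notin\operatorname{cl}_i(Q)$, and add a successful trial to $Q$ only if it lies outside $C$. The set $Q$ stays independent and avoids $C$, so $|Q|\le G-1$. There are at most $k+G-1$ successes, and every element of $(C\cap V)\setminus S$ is a failed trial.

This scan can be reproduced without knowing $C$ if we are told which successes, by ordinal number, are added to $Q$. There are at most $(k+G)^G\le G^Ge^k$ such instructions. Apply Lemma 6 to each of them, with $w_j=ty_j$ and $z=1/t$. The probability that mode $i$ has a deficient cut is at most

$$
\sum_{k\ge0}G^Ge^k\,t^{k+G}\,e^{1-t-k(t-2)}\le2(Gt)^Ge^{1-t},
$$

because $te^{3-t}\le1/2$.

Let $t\ge6$ be the least integer with $2p(Gt)^Ge^{1-t}\le1/t$. Then $t\le\ln p+O(G\ln(1+G+\ln p))$. Repeat the rounding until no cut is deficient. Each attempt succeeds with probability at least $1-1/t$, so the output has expected size at most $t\,\mathrm{OPT}/(1-1/t)\le(t+2)\mathrm{OPT}$. ∎

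## Appendix III. Proof of Theorem 3

Implied constants depend only on $f$ and $\varepsilon$. We use $p$ only as an upper bound on the number of modes, so we may assume that it exceeds any given constant. This defines $p_0$.

Choose $\eta\in(0,1/4)$ so small that, with $\varphi=f+12\eta$ and $t=(f+\varepsilon)\ln p$,

$$
(1-\eta)^3t\ge(1+\eta)\,\varphi\ln p. \tag{4}
$$

Choose integers $L$ and $J$, depending only on $\eta$, such that $(1-\eta)^L\le\eta/2$ and $L\le\eta J$.

Let $y$ solve (3) and put $M=y([m])$, so that $1\le g_i\le M\le\mathrm{OPT}$. Let $S=D\cup R$ be the outcome of Step 1. Until the repair phase we fix one mode and drop the index $i$. The constraints of (3) give

$$
y([m]\setminus\operatorname{cl}(Y))\ge g-r(Y)\quad\forall Y,\qquad\quad y(C\setminus S)\ge1\quad\text{if }C\text{ is deficient for }S. \tag{5}
$$

In particular, $D\cup V$ spans.

*Decay of the missing rank:* If $Y\supseteq D$ and $R_\tau$ is a sample of rate $\tau$, then

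$$
\mathbb E[g-r(Y\cup R_\tau)]\le e^{-\tau}(g-r(Y)). \tag{6}
$$

Estimates of this kind are standard in matroid sampling [16], [17]. To prove (6), let each $j\in V$ arrive at an independent exponential time of rate $y_j$. The missing rank drops by one at a rate equal to the mass outside the current closure. By (5), this rate is at least the missing rank itself. So the left side of (6), as a function $u(\tau)$, satisfies $u'\le-u$.

*An auxiliary spanning set:* For an ordering $\omega$ of $V$ and a set $P\subseteq V$, define

$$
\Gamma(\omega,P)=\big\{j\in V:\ j\notin\operatorname{cl}\big(D\cup P\cup\{j':j'\text{ precedes }j\text{ in }\omega\}\big)\big\}.
$$

This is the greedy completion of $D\cup P$ to a spanning set. It has at most $g$ elements and can only shrink when $P$ grows. The next lemma uses the duality argument known from contention resolution schemes [18].

**Lemma 8.** *For every $\tau>0$ there is a distribution of $\omega$ such that $b_j(P)=\Pr_\omega(j\in\Gamma(\omega,P))$ satisfies*

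$$
b_j(\emptyset)+e^\tau\,\mathbb E\,b_j(R_\tau)\le2y_j\qquad\forall j\in V.
$$

*Proof.* By the separating hyperplane theorem, it suffices to find, for each cost vector $c\in\mathbb R_{\ge0}^V$, one ordering with

$$
c(\Gamma(\omega,\emptyset))+e^\tau\,\mathbb E\,c(\Gamma(\omega,R_\tau))\le2\sum_{j\in V}c_jy_j. \tag{7}
$$

Order $V$ by nondecreasing cost, and let $Y_\theta=D\cup\{j\in V:c_j\le\theta\}$. Exactly $g-r(Y_\theta\cup P)$ elements of $\Gamma(\omega,P)$ cost more than $\theta$. Therefore

$$
c(\Gamma(\omega,P))=\int_0^\infty\big(g-r(Y_\theta\cup P)\big)\,d\theta.
$$

By (5), $g-r(Y_\theta)\le y(\{j\in V:c_j>\theta\})$, and the right side integrates to $\sum_jc_jy_j$. Together with (6), this bounds each of the two terms on the left of (7) by $\sum_jc_jy_j$. ∎

Fix this distribution for $\tau=t/J$. Write $R=P_1\cup\dots\cup P_J$, where the *pieces* $P_a$ are independent samples of rate $t/J$. For $I\subseteq[J]$, put $P_I=\bigcup_{a\in I}P_a$.

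Call piece $a$ *bad* for $j$ if $b_j(P_a)>\eta y_j$. By Lemma 8 and Markov's inequality, this has probability at most $(2/\eta)e^{-t/J}$. Let $Z_0$ be the set of $j\in V$ with at least $(1-\eta)J$ bad pieces. Independence of the pieces and (4) give

$$
\mathbb E\,y(Z_0)\le(4/\eta)^Je^{-(1-\eta)t}M=O(Mp^{-1-\eta}). \tag{8}
$$

Now fix the pieces and let $I$ consist of $L$ independent uniform indices. We always have $b_j(P_I)\le b_j(\emptyset)\le2y_j$. If $j\notin Z_0$, all chosen pieces are bad for $j$ with probability at most $(1-\eta)^L\le\eta/2$. By monotonicity of $b_j$,

$$
\mathbb E_I\,b_j(P_I)\le2\eta y_j\qquad\forall j\in V\setminus Z_0. \tag{9}
$$

*Localizing the deficient cuts:* The following lemma is the central step.

**Lemma 9.** *There is a random set $Z\subseteq V$ with $\mathbb E\,y(Z)=O(tMp^{-1-\eta})$ such that $y(C\cap Z)\ge\eta$ for every cut $C$ of the mode that is deficient for $S$.*

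*Proof.* Start with $U=F=\emptyset$. While some deficient cut $C$ has $y(C\cap(Z_0\cup U))<\eta$, choose the first such cut in a fixed order, add $(C\cap V)\setminus S$ to $U$, and add $C\cap S$ to $F$. By (5), each step increases $y(U)$ by at least $1-\eta$, so the procedure stops. The set $Z=Z_0\cup U$ then meets the deficient cuts as required. In view of (8), it remains to bound $\mathbb E\,y(U)$.

Let $\kappa=\lfloor y(U)/(1-\eta)\rfloor$. The number of steps is at most $\kappa$, and hence

$$
(1-\eta)\kappa\le y(U)\le2\kappa,\qquad |F|\le f\kappa,\qquad y(U\cap Z_0)\le\eta\kappa. \tag{10}
$$

Fix an outcome of the pieces with $\kappa=k\ge1$, and draw $\omega$ independently. By (9) and (10),

$$
\mathbb E_I\,\mathbb E_\omega|\Gamma(\omega,P_I)\cap U|\le2\eta\,y(U)+2y(U\cap Z_0)\le6\eta k.
$$

So for some $I$ with $|I|\le L$, we have $|\Gamma(\omega,P_I)\cap U|\le12\eta k$ with probability at least $1/2$ over $\omega$. Averaging over the pieces yields

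$$
\Pr(\kappa=k)\le2\sum_{|I|\le L}\Pr(\mathcal E_I),\qquad \mathcal E_I=\{\kappa=k,\ |\Gamma(\omega,P_I)\cap U|\le12\eta k\}. \tag{11}
$$

Fix $I$ and condition on $\omega$ and on the pieces in $I$. This determines $\Gamma=\Gamma(\omega,P_I)$ and the spanning set $T=D\cup P_I\cup\Gamma$. The union $R'$ of the other pieces is an independent sample of rate $t'\ge(1-\eta)t$, and $T\cup R'=S\cup\Gamma$.

For each fixed $X\subseteq[m]$ with $|X|\le\varphi k$, scan $V\setminus(X\setminus T)$, starting from $Q=T\setminus X$. Declare $j$ a trial if $j\notin\operatorname{cl}(Q)$, and add it to $Q$ if it is a trial and lies in $R'$. Since $T$ spans, there are at most $|X|\le\varphi k$ successes. Let $\mathcal A_X$ be the event that the failed trials have mass at least $(1-\eta)k$. Lemma 6, with $w_j=t'y_j$ and $z=\eta$, gives

$$
\Pr(\mathcal A_X)\le\eta^{-\varphi k}e^{-(1-\eta)^3tk}\le(\zeta^\varphi/e)^k,\qquad \zeta=(e/\eta)\,p^{-1-\eta}. \tag{12}
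$$

The second inequality uses (4), and $\zeta\le1$ for large $p$. The scan does not examine $X\setminus T$. Thus $\mathcal A_X$ is independent of the event $X\subseteq T\cup R'$.

We claim that on $\mathcal E_I$ both events occur for $X=F\cup(\Gamma\cap U)$. This set lies in $S\cup\Gamma$ and has at most $\varphi k$ elements. It contains every element of $S\cup\Gamma$ that belongs to a chosen cut. Hence $Q$ avoids all chosen cuts throughout the scan. So does $\operatorname{cl}(Q)$, because the complement of a cut is closed. Finally, $U$ is disjoint from $R'$, and therefore from $X\setminus T$. Every element of $U$ is thus scanned and is a failed trial, and (10) proves the claim.

Take a union bound over $X$, remove the conditioning, and use $|S\cup\Gamma|\le|S|+g$. From (11) and (12),

$$
\Pr(\kappa=k)\le2^{J+1}(\zeta^\varphi/e)^k\ \mathbb E\sum_{0\le l\le\varphi k}\binom{|S|+g}{l}.
$$

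The size $|S|$ is a sum of independent indicators with mean at most $tM$, and $g\le M$. Hence $\mathbb E(1+\zeta)^{|S|+g}\le e^{(t+1)M\zeta}$. Lemma 7 gives $\mathbb E\kappa=O(tM\zeta)$, and $y(U)\le2\kappa$ completes the proof. ∎

*The repair phase:* By (6), Step 2 adds at most $pMe^{-t}\le M$ actuators in expectation. Thus $\mathbb E|S_0|\le(t+1)M$.

By induction, $S_{d-1}$ meets every cut at least $d$ times. In particular, the output $S_f$ is robust. Suppose that $C$ is a cut of mode $i$ and $F=C\cap S_{d-1}$ has size $d$. Restoring one element of $F$ to $S_{d-1}\setminus F$ gives a spanning set. So $S_{d-1}\setminus F$ has rank $g_i-1$, and $C=[m]\setminus\operatorname{cl}_i(S_{d-1}\setminus F)$. The cuts in Step 3 can therefore be listed in polynomial time.

Fix $d$. Let $\mu_\ell$ be the optimal value of the linear program in Step 3 for the cuts that remain after $\ell$ rounds. Let $Z^{(i)}$ be the set given by Lemma 9 for mode $i$. A listed cut $C$ of that mode is deficient for $S$. Since $Z^{(i)}\subseteq V$, for large $p$ we have

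$$
y\big((C\cap Z^{(i)})\setminus S_{d-1}\big)\ge\eta-f/t\ge\eta/2.
$$

So the restriction of $2y/\eta$ to $\bigcup_iZ^{(i)}\setminus S_{d-1}$ is feasible for the first round, and

$$
\mathbb E\mu_0=O(tMp^{-\eta}). \tag{13}
$$

Now condition on everything before round $\ell$, and let $\xi$ be the solution used in that round. After the round, do the following for each mode. Start with $U=F=\emptyset$. While some remaining cut $C$ of the mode has $\xi(C\cap U)<1/2$, add $C\setminus S_{d-1}$ to $U$ and $C\cap S_{d-1}$ to $F$. Each step increases $\xi(U)$ by at least $1/2$. With $\kappa=\lfloor2\xi(U)\rfloor$, we get $\kappa/2\le\xi(U)\le\kappa$ and $|F|\le f\kappa$.

Scan $[m]\setminus S_{d-1}$ as before, starting from $Q=S_{d-1}\setminus F$ and using the actuators drawn in round $\ell$. There are at most $|F|$ successes, and all elements of $U$ are failed trials. Lemma 6 with $z=1/2$ and a union bound over $F$ give

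$$
\Pr(\kappa=k)\le2^{fk}e^{-t_\ell k/4}\sum_{0\le l\le fk}\binom{|S_{d-1}|}{l}.
$$

Apply Lemma 7 with $\varphi=f$, $c=1$, $K=W=|S_{d-1}|$, and $\zeta=2e^{1-\ell}p^{-3}$. The restriction of $2\xi$ to the union of the sets $U$ over all modes is feasible for the next round. Hence

$$
\mathbb E[\mu_\ell\mid S_{d-1}]\le32\,e^{1-\ell}p^{-2}|S_{d-1}|. \tag{14}
$$

Since $\mu_\ell\ge1$ whenever a cut remains, (14) bounds the expected number of rounds by $O(1+\ln m)$.

Round $\ell$ adds at most $t_\ell\,\mathbb E\mu_{\ell-1}$ actuators in expectation. Summing over $\ell$ with (13) and (14), we obtain

$$
\mathbb E|S_d|\le\big(1+O(1/p)\big)\,\mathbb E|S_{d-1}|+O(Mp^{-\eta}\ln^2p).
$$

After $f$ steps, this gives $\mathbb E|S_f|\le(t+O(1))M\le((f+\varepsilon)\ln p+O(1))\,\mathrm{OPT}$. ∎

## Appendix IV. Proof of Theorem 4

We build on the partition systems used for set cover [19], [20], and we distribute labels by hashing, as in the construction of splitters [21]. The additional ingredient is an eigenspace that combines $f$ partition systems.

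*Label cover:* An instance is a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of its left endpoint to the label of its right endpoint. The *value* is the largest fraction of edges that a labeling satisfies.

Dinur and Steurer [14, Cor. 1.4] proved that it is NP-hard to distinguish value $1$ from value at most $(\ln s)^{-3}$, where $s\ge|E|,|\Sigma|$ is the instance size. Their result allows any constant exponent, so edge weights, if present, can be rounded and replaced by parallel edges.

Fix $\eta\in(0,1/10)$ with $6\eta f<\varepsilon$, and set

$$
d=\lceil2f/\eta\rceil,\qquad N=s^{\lceil(2d+4)/\eta\rceil},\qquad \ell=(1-3\eta)fd\ln N,\qquad \ell_0=(1-2\eta)d\ln N.
$$

Asymptotic notation refers to $s\to\infty$.

*Variables and tests:* The set of *variables* is $\mathcal V=[d]\times E$. Variable $(k,e)$ stands for the left endpoint of $e$.

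A *test* is a tuple $\theta=(e_1,e_1',\dots,e_d,e_d')$ of edges in which $e_1,\dots,e_d$ share their right endpoint and each $e_k'$ shares its left endpoint with $e_k$. Its $k$th variable is $(k,e_k')$. There are at most $s^{2d}$ tests.

To draw a random test, choose a right vertex with probability proportional to its degree. Then, independently for each $k$, choose a uniform edge $e_k$ at that vertex and a uniform edge $e_k'$ at the left endpoint of $e_k$. Each $e_k'$ is uniform on $E$.

Suppose that every variable $v$ has a list $\mathcal L(v)\subseteq\Sigma$. In test $\theta$, position $k$ *proposes* the labels in $\pi_{e_k}(\mathcal L(k,e_k'))$. The test is *short* if $\sum_k|\mathcal L(k,e_k')|\le\ell$. It has an *agreement* if two positions propose a common label. We claim that, if the value is at most $(\ln s)^{-3}$, then

$$
\Pr(\theta\text{ is short and has an agreement})\le d^2\ell^2(\ln s)^{-3}=o(1). \tag{15}
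$$

To see this, fix positions $k\ne k'$ and label the graph at random as follows.

- At a left vertex, choose a uniform incident edge $e'$ and use a uniform label from $\mathcal L(k,e')$.
- At a right vertex, choose a uniform incident edge $e$ and a uniform edge $e'$ at the left endpoint of $e$. Use the image under $\pi_e$ of a uniform label from $\mathcal L(k',e')$.

Use an arbitrary label whenever a choice is undefined. A uniform edge is satisfied with probability at least $\ell^{-2}$ times the probability that a random test is short and has an agreement between $k$ and $k'$. Summing over the pairs of positions proves (15).

*Hashing:* Take a prime $P\in[s,2s]$ and identify $\Sigma$ with a subset of $\mathbb Z_P$. Let $\mathcal H$ be the family of $P^2$ maps

$$
h(\sigma)=1+\big(((\alpha\sigma+\beta)\bmod P)\bmod f\big),\qquad \alpha,\beta\in\mathbb Z_P.
$$

For uniform $h$, the values $h(\sigma)$ are pairwise independent, and each value in $[f]$ has probability at most $1/f+1/P$. Fix a set of at most $\ell$ labels. The number mapped to a given value has mean at most $\ell/f+\ell/P$ and variance at most $\ell$. Since $\ell_0-\ell/f=\eta d\ln N$, Chebyshev's inequality gives

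$$
\Pr_h(\text{more than }\ell_0\text{ of these labels have the same image})=o(1). \tag{16}
$$

*The eigenspace:* Put $Q=N^2$. Let $\Omega_a=\{a\}\times[Q]$ for $1\le a<f$, and let $\Omega_f=\{f\}\times[fQ]$. The elements of $\Omega=\bigcup_a\Omega_a$ are called *points*. A *line* is a set

$$
\{(1,z_1),\dots,(f,z_f)\}\subseteq\Omega\qquad\text{with}\qquad z_1+\dots+z_{f-1}=z_f.
$$

The next lemma uses the modified Vandermonde determinant from Khachiyan's hardness proof [12].

**Lemma 10.** *One can construct in polynomial time a rational subspace $\mathcal K\subseteq\mathbb R^\Omega$ in which every nonzero vector has at least $f$ nonzero entries, and whose supports of size $f$ are exactly the lines.*

*Proof.* Let $W=2f^2Q$. Define distinct integers by $\nu(a,z)=z+W^a$ for $a<f$ and $\nu(f,z)=-z-\sum_{a=1}^{f-1}W^a$.

Consider $f$ points, of which $n_a$ lie in $\Omega_a$. Their values sum to $\sum_{a<f}(n_a-n_f)W^a+\delta$, where $|\delta|\le f^2Q<W$. This vanishes exactly when all $n_a$ are equal and $\delta=0$, that is, when the points form a line.

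Let $\mathcal K$ be the kernel of the matrix whose column for point $u$ is

$$
\big(1,\nu(u),\dots,\nu(u)^{f-2},\nu(u)^f\big)^{\mathsf T}.
$$

Any $f-1$ columns are independent, as their first $f-1$ rows form a Vandermonde matrix. The determinant of $f$ columns equals the Vandermonde determinant of their values times the sum of their values. So $f$ columns are dependent exactly when they form a line. ∎

*Random partitions:* Give each point $u$ a uniform *owner* $o(u)\in[N]$ and, for each $\sigma\in\Sigma$, a uniform *color* $\chi_\sigma(u)\in[d]$. All choices are independent. They are the only randomness in the reduction.

A *pattern* consists of a set $\mathcal G\subseteq[N]$ with $|\mathcal G|\ge\eta N/2$ and, for each $c\in\mathcal G$ and $a\in[f]$, a partial map $\psi_{c,a}:\Sigma\to[d]$ defined on at most $\ell_0$ labels. A point $u\in\Omega_a$ is *free* for the pattern if $o(u)\in\mathcal G$ and $\chi_\sigma(u)\ne\psi_{o(u),a}(\sigma)$ whenever the right side is defined.

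**Lemma 11.** *With probability $1-o(1)$, every pattern has a line consisting of free points.*

*Proof.* Fix a pattern. The points are free independently, each with probability at least

$$
\tfrac\eta2(1-1/d)^{\ell_0}\ge\tfrac\eta2N^{\eta-1}=:q.
$$

Here we used $-d\ln(1-1/d)\le d/(d-1)\le1/(1-\eta)$. By monotonicity, we may assume that each probability equals $q$. For large $s$, we have $q^2Q\ge1$.

There are $Q^{f-1}$ lines, so the expected number of free lines is $\mu=Q^{f-1}q^f$. Since $f\ge3$, we have $\mu\ge q^3Q^2\ge qQ$.

Any $k\le f-1$ points lie on at most $Q^{f-1-k}$ lines. Let $\bar\Delta$ be the sum, over ordered pairs of intersecting or equal lines, of the probability that both are free. Then

$$
\bar\Delta\le\mu+\sum_{k=1}^{f-2}\binom fk\frac{\mu^2}{(qQ)^k}\le\frac{2^{f+1}\mu^2}{qQ}.
$$

Janson's inequality [22, Thm. 2.14] bounds the probability that no line is free by $\exp(-\mu^2/(2\bar\Delta))$. This is at most $\exp(-\eta N^{1+\eta}/2^{f+3})$. The number of patterns is at most $2^N(1+ds)^{fN\ell_0}=\exp(O(N\ln^2N))$, so a union bound finishes the proof. ∎

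*The system:* There is one mode for each triple $(\gamma,\theta,h)$, where $\gamma\in[N]$, $\theta$ is a test, and $h\in\mathcal H$. Thus

$$
N\le p\le4Ns^{2d+2}\le N^{1+\eta}.
$$

There is a *point actuator* for each $u\in\Omega$. There is also a *label actuator* for each $(\gamma,c,v,\tau)\in[N]\times[N]\times\mathcal V\times\Sigma$. In mode $(\gamma,\theta,h)$, each actuator is assigned a linear functional on $\mathcal K$.

- Point actuator $u$ is assigned $w\mapsto w_u$.
- Suppose that $v$ is the $k$th variable of $\theta$ and that $\sigma=\pi_{e_k}(\tau)$ is defined. Then label actuator $(\gamma,c,v,\tau)$ *covers* the set
$$
Y=\{u\in\Omega_{h(\sigma)}:\ o(u)=c,\ \chi_\sigma(u)=k\}
$$
and is assigned $w\mapsto\sum_{u\in Y}w_u$.
- Every other label actuator covers nothing and is assigned zero.

Let $g=\dim\mathcal K$ and fix an integer basis of $\mathcal K$. Put $A=\operatorname{diag}(I_g,2I_g,\dots,pI_g)$. The $i$th block row of $B$ lists the values of the functionals of mode $i$ on this basis. Both matrices are integral and computable in polynomial time.

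By (2), a selection is robust exactly when, for every mode and every nonzero $w\in\mathcal K$, at least $f+1$ selected functionals are nonzero at $w$. A covered set lies in a single $\Omega_a$, so it meets a line in at most one point. Consequently, if the support of $w$ is a line, a label actuator is nonzero at $w$ exactly when it covers a point of that line.

*Completeness:* Suppose that a labeling satisfies all edges. Select all point actuators. For each $(\gamma,c,v)$, also select $(\gamma,c,v,\tau)$, where $\tau$ is the label of the vertex for which $v$ stands.

Consider a mode $(\gamma,\theta,h)$, and let $\sigma$ be the label of the right vertex of $\theta$. Every $u\in\Omega_{h(\sigma)}$ is covered, namely by the selected actuator with $c=o(u)$ at position $k=\chi_\sigma(u)$. So every line contains a covered point.

By Lemma 10, the point actuators alone supply $f+1$ nonzero values at any nonzero $w\in\mathcal K$, unless its support is a line. In that case they supply $f$, and a label actuator supplies one more. The selection is therefore robust, and

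$$
\mathrm{OPT}\le2fN^2+N^2|\mathcal V|\le(1+\eta)N^2|\mathcal V|. \tag{17}
$$

*Soundness:* Suppose that the value is at most $(\ln s)^{-3}$ and that the conclusion of Lemma 11 holds. We show that no selection $S$ with

$$
|S|\le(1-4\eta)fN^2|\mathcal V|\ln N \tag{18}
$$

is robust.

Choose $\gamma$ such that at most $|S|/N$ selected label actuators have first index $\gamma$. For each $c\in[N]$, define the lists $\mathcal L_c(v)=\{\tau:(\gamma,c,v,\tau)\in S\}$.

Draw a uniform $c$, a random test $\theta$, and a uniform $h$, independently. The expected total size of the lists $\mathcal L_c$ in the test is at most $(1-4\eta)fd\ln N$. By Markov's inequality, the test is short with probability at least $\eta$. By (15) and (16), with probability at least $\eta-o(1)\ge\eta/2$ the following both hold:

1. no label is proposed by two positions;
2. for each $a\in[f]$, at most $\ell_0$ proposed labels have image $a$ under $h$.

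Hence we can fix $\theta$ and $h$ such that both properties hold for all $c$ in a set $\mathcal G$ of size at least $\eta N/2$. For $c\in\mathcal G$, put $\psi_{c,a}(\sigma)=k$ if $h(\sigma)=a$ and position $k$ proposes $\sigma$ under $\mathcal L_c$. The two properties say that this defines a pattern.

By construction, no selected label actuator covers a free point in mode $(\gamma,\theta,h)$. Lemma 11 gives a line of free points, and Lemma 10 gives a vector $w\in\mathcal K$ with that support. The only selected actuators that can be nonzero at $w$ are the $f$ point actuators of this line. So $S$ is not robust.

*The gap:* The ratio of the bounds in (18) and (17) is

$$
\frac{1-4\eta}{1+\eta}\,f\ln N\ \ge\ \frac{1-4\eta}{(1+\eta)^2}\,f\ln p\ \ge\ (1-6\eta)f\ln p.
$$

Suppose that an algorithm as in the theorem exists. Since $6\eta f<\varepsilon$ and $p\to\infty$, Markov's inequality shows that, on instances of value $1$, it returns a robust selection satisfying (18) with probability bounded away from zero. This remains true if the algorithm is stopped after a sufficiently large polynomial number of steps.

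Run it a constant number of times, and accept if some output is robust and satisfies (18). Robustness can be checked in polynomial time because $f$ is fixed. Instances of value $1$ are accepted with probability at least $2/3$. Instances of value at most $(\ln s)^{-3}$ are accepted with probability $o(1)$. Therefore $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
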